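# The Price of a Posterior Sample: The Exact Offline–Online Trade-off in Amortized Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many offline model solves are needed to sample a nonlinear Bayesian posterior in infinite dimensions when each sample may use $Q$ further solves. The parameter-to-observable map has $k$ outputs and lies in a weighted Hermite class with approximation rate $N^{-a}$. The noise level is $\sigma$, and the smallest singular value of the latent Jacobian is typically at least $\sigma^\beta$, with $0\le\beta\le1$. For every $Q\le k$, the optimal offline cost of a fixed total variation accuracy is
$$N=\sigma^{-\frac1a\left(\beta+\frac{1-\beta}{e_Q}\right)+o(1)},\qquad \sigma\to0 .$$
Here $e_Q=Q+1$ if online solves return values, and $e_Q=2^{Q+1}-1$ if they also return Jacobians. For a well-conditioned problem, one online Jacobian solve therefore reduces the offline cost to its cube root. A corrected lazy map with data-independent offline solves attains this cost. Below it, the error of every trained sampler tends to one, even if its training is adaptive, randomized, derivative-informed, and performed after the data are seen.

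**Keywords:** Bayesian inverse problem, amortized inference, surrogate model, measure transport, derivative-informed learning, information-based complexity

## 1. Introduction

Consider the Bayesian inverse problem (BIP) of inferring a parameter $m$ with Gaussian prior $\mu$ from data
$$y=G(m)+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_k).$$
Each evaluation of the parameter-to-observable (PtO) map $G$ requires a model solve, typically of a PDE. The task is to draw many samples from the posterior
$$\mathrm d\mu^y(m)\propto\exp\left(-\frac{|G(m)-y|^2}{2\sigma^2}\right)\mathrm d\mu(m),$$
often for many different $y$. We study concentrated posteriors, $\sigma\to0$. This regime includes repeated experiments, since $n$ independent repetitions replace $\sigma$ by $\sigma/\sqrt n$.

### 1.1. Offline and online model solves

The LazyDINO method of Cao et al. [1] spends all its solves offline. It fits a derivative-informed surrogate $\widetilde G$ [3] and then, for each $y$, trains a lazy transport map [2] against $\widetilde G$. In their experiments this is far cheaper than simulation-based amortized inference, or than training a map against $G$ for each $y$. Their analysis bounds the posterior error in terms of the surrogate error, and they name posteriors concentrated by repeated observations as a subject for further work.

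Their comparison raises three questions. How many solves does *any* method need? How much is lost by spending them before the data arrive? How much can be saved by keeping a few solves online, with or without Jacobians?

### 1.2. The optimal trade-off

We answer all three at the level of exponents.

**(C1) The optimal cost.** Theorem 3.1 gives matching upper and lower bounds for every online budget $Q\le k$ and every degree of ill-conditioning. In the well-conditioned case, up to factors $\sigma^{o(1)}$, the offline costs are as follows.

| Online solves per sample | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Values | $\sigma^{-1/a}$ | $\sigma^{-1/(2a)}$ | $\sigma^{-1/(3a)}$ | $\sigma^{-1/(4a)}$ |
| Values and Jacobians | $\sigma^{-1/a}$ | $\sigma^{-1/(3a)}$ | $\sigma^{-1/(7a)}$ | $\sigma^{-1/(15a)}$ |

**(C2) Amortization does not change the exponent.** The upper bound uses one set of offline solves for all data. The lower bound allows a separate set for each $y$.

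**(C3) A correction for any surrogate.** Theorem 4.1 gives an explicit error bound for the corrected sampler that does not depend on the parameter dimension. It remains useful when the surrogate error is much larger than the noise.

### 1.3. Related works

**Surrogate posteriors.** The bounds of Cui and Zahm [4] and of [1] control the posterior error through $\|G-\widetilde G\|_{L^2_\mu}/\sigma$. The upper bound for $Q=0$ is a consequence of such estimates. The growing sensitivity of concentrated posteriors is studied in [5, 6]. These works analyze a given approximation and do not bound the cost of all methods from below.

**Learning PtO maps.** Optimal rates for holomorphic maps are established in [7, 8], and gradient-augmented approximation is analyzed in [9]. These results concern recovery of the map, with no online phase. Our offline estimator is the iterated Monte Carlo projection of [11, 12].

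**Correcting samples.** The closest algorithm is Proximal-IMH of Chen and Biros [13], from which we take the idea of moving a surrogate sample so that its true output matches its surrogate output. They prove divergence and mixing bounds for linear models, and test one Gauss–Newton step on nonlinear ones. Randomize-then-optimize [14] also produces samples by solving nonlinear equations. Our iteration is a form of defect correction or space mapping [15].

**Lower bounds.** Optimal convergence orders for root finding go back to Kung and Traub [16] and Woźniakowski [17], who use perturbations that vanish at all earlier queries. We combine that idea with Gaussian conditioning under adaptive queries, as in [18]. We are not aware of an earlier sharp trade-off between training cost and per-sample cost in this setting.

### 1.4. Notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms of linear and multilinear maps. For a matrix with $k$ rows, $s_{\min}$ is its $k$-th singular value. The total variation distance is $\mathrm{TV}(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|$, and $T_\sharp$ denotes pushforward. All maps are Borel. Asymptotic statements refer to $\sigma\to0$ with the other parameters fixed.

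### 1.5. Outline of the paper

Section 2 defines the problem class and the cost model. Section 3 states the trade-off, and Section 4 describes a method that attains it. Section 5 concludes. The proofs are in the appendices.

## 2. Bayesian inversion with trained samplers

### 2.1. Nonlinear Bayesian inverse problems

**Assumption 2.1 (Gaussian prior and noise).** In whitened coordinates, $m=(m_1,m_2,\dots)$ has law $\mu=\mathcal N(0,1)^{\otimes\mathbb N}$. The noise is independent of $m$, and $0<\sigma<1$. The law of $y$ is denoted by $\gamma$.

Expand $G=\sum_\nu G_\nu H_\nu$ in orthonormal Hermite polynomials. Fix $a>0$ and a nondecreasing function $\omega:\mathbb N\to[1,\infty)$ that grows faster than every power. Define
$$\pi_\nu=\prod_{j:\nu_j>0}\nu_j,\qquad w_\nu=\omega(\pi_\nu)\prod_{j:\nu_j>0}j^a,\qquad \|G\|_w^2=\sum_\nu w_\nu^2|G_\nu|^2 .$$
The required decay is algebraic in the index of each active coordinate and of arbitrary order in its degree. Decay of this type is proved for lognormal diffusion problems in [10].

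Let $G_{\rm lin}(m)=(m_1,\dots,m_k)$. Fix a radius $R\ge2\|G_{\rm lin}\|_w+1$, a latent dimension $d\ge k$, and a tolerance $\delta\in(0,1)$.

**Assumption 2.2 (Regularity).** We have $\|G\|_w\le R$. The map $G$ is smooth in each finite set of coordinates, for almost every value of the others.

**Assumption 2.3 (Conditioning).** For a given $\beta\in[0,\infty]$, the latent Jacobian $D_dG=(\partial_1G,\dots,\partial_dG)$ satisfies
$$\mu\big(s_{\min}(D_dG)<\sigma^\beta\big)\le\delta/8 .$$

Let $\mathcal F_\beta$ be the class of maps satisfying Assumptions 2.2 and 2.3. For $\beta=\infty$ the second assumption is vacuous.

*Remark.* If the full Jacobian of a map has rank $k$ almost everywhere, then Assumption 2.3 holds with $\beta=0$ for some $d$, after the data are rescaled by a constant. The reaction–diffusion example $-\nabla\cdot(e^m\nabla u)+u^3=0$ of [1] has this rank property when its sensors are linearly independent. Indeed, suppose a combination of the observations has zero derivative. Its adjoint state $p$ then satisfies $e^m\nabla u\cdot\nabla p=0$. Testing the state equation with $p^2$ gives $\int u^3p^2=0$. Since $u>0$ in the interior, $p=0$ and the combination is trivial. We do not verify Assumption 2.2 for that example.

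### 2.2. Trained samplers and their cost

A *trained sampler* has two phases, with independent random seeds.

- **Training.** It makes at most $N$ adaptive queries, which may depend on $y$. Each returns $G$ and all its partial derivatives of order at most two at one point. The sampler is *amortized* if these queries do not depend on $y$.
- **Sampling.** Starting from the trained state and $y$, it makes at most $Q$ further adaptive queries and returns a point. Each query returns $G$ (the case $\kappa=1$), or $G$ and its full Jacobian (the case $\kappa=2$).

All other computation is free. Let $\rho^y$ be the law of the returned point, conditional on $y$ and the trained state. Repeating the second phase produces independent samples from $\rho^y$. The error of the sampler is
$$\mathrm{Err}=\sup_{G\in\mathcal F_\beta}\mathbb E\,\mathrm{TV}(\mu^y,\rho^y),$$
where the expectation is over $y\sim\gamma$ and the training seed.

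The methods compared in [1], namely LazyDINO, LazyNO, LazyMap, conditional transport, and the Laplace approximation, are all trained samplers with $Q=0$.

## 3. The optimal offline–online trade-off

Define
$$e_Q=1+\kappa+\dots+\kappa^Q,\qquad 
\chi_Q=\begin{cases}\beta+(1-\beta)/e_Q,&\beta<1,\\ 1,&\beta\ge1.\end{cases}$$

**Theorem 3.1 (Optimal offline cost).** *Let $\kappa\in\{1,2\}$ and $\beta\in[0,\infty]$.*

*(i) Let $Q\ge0$ and $t>\chi_Q/a$. For all small $\sigma$, there is an amortized sampler with $N\le\sigma^{-t}$, $Q$ online queries, and $\mathrm{Err}\le\delta$. Its training queries are nonadaptive and use only values of $G$.*

*(ii) Let $0\le Q\le k$ and $t<\chi_Q/a$. Every trained sampler with $N\le\sigma^{-t}$ and $Q$ online queries has $\mathrm{Err}\ge1-o(1)$. If the number of online queries is instead unrestricted, with mean at most $q$ for each $G\in\mathcal F_\beta$, then*
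$$\mathrm{Err}\ge1-\frac q{Q+1}-o(1).$$
*The $o(1)$ terms are uniform over samplers.*

Part (i) is proved in Appendix B and part (ii) in Appendix C.

For $Q=0$, the theorem shows that learning a data-independent surrogate and inverting it, as in [1], can attain the optimal exponent. No choice of conditional transport or data-specific training improves that exponent.

When $\beta<1$, each online solve lowers the exponent. Jacobians do not change the exponent when used offline, but used online they turn the linear growth of $e_Q$ into exponential growth. When $\beta\ge1$, so that singular values may lie at the noise level, $k$ online solves give no improvement in the worst-case exponent.

The second bound in (ii) shows that randomizing the online budget does not interpolate between these exponents.

**Corollary 3.2 (The price of a sample).** *Let $\beta<1$, $Q\le k$, and $\chi_{Q+1}/a<t<\chi_Q/a$. With $\sigma^{-t}$ offline solves, $Q+1$ online solves per sample suffice for error $\delta$. In the worst case, at least $(1-\delta)(Q+1)-o(1)$ are necessary on average.*

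This follows by applying (i) with $Q+1$ and (ii) with $Q$.

## 4. The corrected lazy map method

### 4.1. Offline phase: surrogate construction

For a large threshold $W$, let $\Lambda=\{\nu:w_\nu\le W\}$ and $p_\Lambda=|\Lambda|^{-1}\sum_{\nu\in\Lambda}H_\nu^2$. Start from $G^{(0)}=0$. In each round, draw $2|\Lambda|$ fresh independent points $m^{(i)}$ from $p_\Lambda\,\mathrm d\mu$ and set
$$G^{(l+1)}=G^{(l)}+\sum_{\nu\in\Lambda}\frac{H_\nu}{2|\Lambda|}\sum_i\frac{(G-G^{(l)})(m^{(i)})\,H_\nu(m^{(i)})}{p_\Lambda(m^{(i)})}. \tag{1}$$
The surrogate $\widetilde G$ is the result of $\lceil2\log_2W\rceil$ rounds. It depends on finitely many coordinates, so its posterior $\widetilde\mu^y$ is the pushforward of $\mu$ by a lazy map.

Finally, apply a uniformly random orthogonal transformation to the first $d$ coordinates. Write $m=(x,z)$, where $x\in\mathbb R^k$ holds the first $k$ rotated coordinates and $z$ holds all the others.

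### 4.2. Online phase: correction of each sample

The correction applies to any surrogate and any splitting $m=(x,z)$. It keeps $z$ fixed, and we suppress $z$ in the notation. Put $B=(D_x\widetilde G)^{-1}$. For $c\in\mathbb R^k$, let $\Theta(x,c)$ be the time-one flow of $\dot x=B(x)c$. Computing it needs no model solve, and
$$\widetilde G(\Theta(x,c))=\widetilde G(x)+c. \tag{2}$$

Draw $(x,z)\sim\widetilde\mu^y$ and set $c_0=0$. For $j=0,\dots,Q-1$, query the model at $x_j=\Theta(x,c_j)$ and set
$$c_{j+1}=c_j-J_j^{-1}\big(G(x_j)-\widetilde G(x)\big),\qquad 
J_j=\begin{cases}I,&\kappa=1,\\ D_xG(x_j)B(x_j),&\kappa=2.\end{cases} \tag{3}$$
Return $T(x,z)=(\Theta(x,c_Q),z)$. If a step is undefined, return $(x,z)$. The map $T$ depends on neither $y$ nor $\sigma$.

**Theorem 4.1 (Error of the corrected sampler).** *Let $h=G-\widetilde G$, let $s,\theta>0$ and $0<\ell\le1$, and let $\mu(S)\ge1-\eta$. Suppose that for each $(x,z)\in S$, on the ball of radius $\ell$ about $x$, the maps $G$ and $\widetilde G$ are $C^2$ in $x$, the matrix $B$ exists, and*
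$$\|B\|\le\frac1s,\qquad\|D_xB\|\le\frac1{s\ell},\qquad\|D_x^jh\|\le\theta s\ell^{1-j}\quad(0\le j\le\kappa). \tag{4}$$
*Then, for every $Q\ge0$ and $\sigma>0$,*
$$\mathbb E_{y\sim\gamma}\,\mathrm{TV}(\mu^y,T_\sharp\widetilde\mu^y)\le4\eta+104k\theta+\frac{s\ell\,(2\theta)^{e_Q}}{\sigma}. \tag{5}$$

The proof is in Appendix A. It does not use Assumptions 2.2 and 2.3, so it covers any neural surrogate satisfying (4). If the initial sample comes from an imperfectly trained lazy map $\mathcal T^y$, Pinsker's inequality adds $\mathbb E_y\sqrt{\mathrm{KL}(\mathcal T^y_\sharp\mu\,\|\,\widetilde\mu^y)/2}$ to (5). This divergence is the online objective of [1].

The bound also quantifies the value of an accurate surrogate Jacobian. Write $\varepsilon_0=\theta s\ell$ and $\varepsilon_1=\theta s$ for the value and Jacobian errors allowed in (4). For $\kappa=1$, the last term of (5) equals $(2\varepsilon_0/\sigma)(2\varepsilon_1/s)^Q$. Each forward solve therefore gains a factor proportional to the Jacobian error.

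For ill-conditioned maps, the generic estimate $\|D_xB\|\lesssim s^{-2}$ would require a surrogate error below $s^2$, which is too restrictive for Theorem 3.1. Appendix B shows that the polynomial surrogate satisfies $\|D_xB\|\le\sigma^{-o(1)}/s$ on most of the prior.

## 5. Conclusion

We have determined the optimal exponent of the offline cost of Bayesian inversion as a function of regularity, conditioning, online budget, and access to Jacobians. Data-independent training attains it. Keeping even one solve online improves it whenever the latent singular values exceed the noise level by a power of $\sigma$.

The result counts only model solves, and it holds for fixed $k$ and $d$ as $\sigma\to0$. It does not resolve factors $\sigma^{o(1)}$, so it is compatible with the large savings from offline Jacobians observed in [1]. Weaker posterior metrics may be cheaper to achieve. For $Q>k$, earlier iterates can span all correction directions, and the exact exponent is left open.

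## Appendix A. Proof of Theorem 4.1

We begin with two standard estimates.

**Lemma A.1.** *Let $P,P'$ be laws of $(m,y)$, with $y$-marginals $\gamma,\gamma'$ and conditional kernels $P^y,P'^y$. Then $\int\mathrm{TV}(P^y,P'^y)\,\mathrm d\gamma\le2\,\mathrm{TV}(P,P')$.*

*Proof.* The left side is the distance between $P$ and $\gamma(\mathrm dy)P'^y(\mathrm dm)$. The latter is at distance $\mathrm{TV}(\gamma,\gamma')\le\mathrm{TV}(P,P')$ from $P'$. ∎

**Lemma A.2.** *Let $T(x,z)=(x+u(x,z),z)$, $\mu(S)\ge1-\eta$, $0<r\le1$, and $\vartheta<1/2$. Suppose that for each $(x,z)\in S$, the map $u(\cdot,z)$ is $C^1$ on the open ball of radius $r$ about $x$, with $|u|\le\vartheta r$ and $\|D_xu\|\le\vartheta$ there. Then $\mathrm{TV}(T_\sharp\mu,\mu)\le\eta+4k\vartheta$.*

*Proof.* Suppose $(x,z),(x',z)\in S$ have the same image. Then $|x-x'|\le2\vartheta r<r$, so the derivative bound gives $|x-x'|\le\vartheta|x-x'|$. Hence $T$ is injective on $S$.

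Changing variables in $x$ gives, for every Borel set $A$,
$$\mu(A)\ge\int_{S\cap T^{-1}A}f\,\mathrm d\mu,\qquad f=e^{-x\cdot u-|u|^2/2}\,|\det(I+D_xu)| .$$
On $S$ we have $1-f\le-\log f\le\vartheta(|x|+1+2k)$. Therefore $\mu(T^{-1}A)-\mu(A)\le\eta+4k\vartheta$. ∎

*Proof of Theorem 4.1.* The bound is trivial if $\theta>1/50$, so assume $\theta\le1/50$. Fix a point of $S$. Measure $x$ in units of $\ell$ and the outputs in units of $s\ell$. Iteration (3) is invariant under this scaling, and (4) becomes
$$\|B\|\le1,\qquad\|DB\|\le1,\qquad\|D^jh\|\le\theta$$
on a unit ball. Below, $x$ ranges over the concentric open ball of radius $1/2$, and $|c|<1/4$.

**The flow.** It stays in the unit ball, and $|\Theta-x|\le|c|$. Gronwall's inequality gives $\|D_x\Theta-I\|\le2|c|$. Differentiating (2) gives $D_c\Theta=B(\Theta)$.

Put $g(x,c)=h(\Theta(x,c))$ and $A=D_cg=Dh(\Theta)B(\Theta)$. Then $|g|,\|A\|\le\theta$ and $\|D_xg\|\le3\theta$. If $\kappa=2$, also $\|D_xA\|,\|D_cA\|\le3\theta$.

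**The iterates.** By (2), the residual at step $j$ is
$$r_j=G(\Theta(x,c_j))-\widetilde G(x)=c_j+g(x,c_j).$$
The matrix $J_j$ is $I$ or $I+A(x,c_j)$, so $\|I-J_j^{-1}\|\le2\theta$. Rewrite (3) as
$$c_{j+1}=-g(x,c_j)+(I-J_j^{-1})\big(c_j+g(x,c_j)\big).$$
Induction gives $|c_j|\le2\theta$. If $\|D_xc_j\|\le1$, the total $x$-derivatives of $g(x,c_j)$ and $J_j^{-1}$ have norms at most $6\theta$ and $7\theta$. Hence, again by induction,
$$\|D_xc_{j+1}\|\le6\theta+7\theta\cdot3\theta+2\theta(1+6\theta)\le9\theta .$$
The displacement $u=\Theta(x,c_Q)-x$ thus satisfies $|u|\le2\theta$ and $\|D_xu\|\le13\theta$. In the original units, Lemma A.2 with $r=\ell/2$ gives
$$\mathrm{TV}(T_\sharp\mu,\mu)\le\eta+52k\theta. \tag{6}$$

**The residuals.** We have $|r_0|\le\theta$. For $\kappa=1$,
$$|r_{j+1}|=|g(x,c_{j+1})-g(x,c_j)|\le\theta|r_j|.$$
For $\kappa=2$, Taylor's formula gives $|r_{j+1}|\le\frac32\theta|J_j^{-1}r_j|^2\le2\theta|r_j|^2$. Since $e_{j+1}=1+\kappa e_j$, in the original units we obtain
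$$|G(Tm)-\widetilde G(m)|\le s\ell(2\theta)^{e_Q}\qquad(m\in S). \tag{7}$$

**The posteriors.** For $m\sim\mu$, compare the laws of
$$(m,\,G(m)+\sigma\zeta),\qquad(Tm,\,G(Tm)+\sigma\zeta),\qquad(Tm,\,\widetilde G(m)+\sigma\zeta).$$
The distance between the first two is bounded by (6). Two Gaussians with covariance $\sigma^2I$ and means $b,b'$ are at distance at most $|b-b'|/(2\sigma)$. So by (7), the last two laws are at distance at most $\eta+s\ell(2\theta)^{e_Q}/(2\sigma)$.

The first and third laws have conditionals $\mu^y$ and $T_\sharp\widetilde\mu^y$. Lemma A.1 gives (5). ∎

## Appendix B. Proof of Theorem 3.1(i)

The following Cartan-type lemma says that a polynomial varies slowly at most points, relative to its own size there.

**Lemma B.1.** *Let $p$ be a polynomial on $\mathbb R^k$ of degree at most $n$, and let $\lambda\ge1$. For all $x$ outside a set of standard Gaussian measure at most $2k(n+1)^{k+2}/\lambda$, and all $|v|\le1/(4k\lambda)$,*
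$$|p(x+v)-p(x)|\le\tfrac12|p(x)|,\qquad|\nabla p(x+v)|\le2k\lambda|p(x)|.$$

*Proof.* Let $f$ be a univariate polynomial of degree at most $n$. If $f=0$, the inequality $|f'|>\lambda|f|$ never holds. Otherwise it holds only within distance $n/\lambda$ of a complex root, hence on a set of length at most $2n^2/\lambda$.

Apply this along each coordinate direction to each of the at most $(n+1)^k$ nonzero derivatives of $p$. Outside the union of the exceptional sets, $|\partial^\alpha p(x)|\le\lambda^{|\alpha|}|p(x)|$ for every $\alpha$. Taylor expansion then gives $|p(x+v)-p(x)|\le(e^{1/4}-1)|p(x)|$ and $|\partial_ip(x+v)|\le e^{1/4}\lambda|p(x)|$. ∎

Write $\chi=\chi_Q$. Choose $\chi<\chi'<at$ and set $W=\sigma^{-\chi'}$. All estimates below are uniform over $G\in\mathcal F_\beta$.

**Step 1: offline cost.** For $b>1/a$ we have $\omega(\pi)^{-b}\le C\pi^{-2}$. Therefore
$$\sum_\nu w_\nu^{-b}\le C\prod_j(1+2j^{-ab})<\infty,$$
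and $|\Lambda|\le C_bW^b$. Taking $b$ close to $1/a$ gives $N=2|\Lambda|\lceil2\log_2W\rceil\le\sigma^{-t}$ for small $\sigma$.

**Step 2: surrogate error.** Given $G^{(l)}$, the estimator (1) is unbiased for the orthogonal projection of $G$ onto $\mathrm{span}\{H_\nu:\nu\in\Lambda\}$. Its total variance is at most
$$\frac1{2|\Lambda|}\int|G-G^{(l)}|^2\sum_{\nu\in\Lambda}\frac{H_\nu^2}{p_\Lambda}\,\mathrm d\mu=\frac12\|G-G^{(l)}\|_{L^2_\mu}^2 .$$
The projection error is at most $R/W$. Iterating gives $\mathbb E\|h\|_{L^2_\mu}^2\le3R^2/W^2$ for $h=G-\widetilde G$.

If $\beta\ge1$, return the uncorrected sample. Lemma A.1 and the Gaussian bound used in Appendix A show that its error is at most $\mathbb E\|h\|_{L^2_\mu}/\sigma=o(1)$. From now on let $\beta<1$ and $s=\sigma^\beta$.

The growth of $\omega$ gives $\nu_1+\dots+\nu_d\le d\pi_\nu\le C_\epsilon w_\nu^\epsilon$ for every $\epsilon>0$. So $\widetilde G$ has degree at most $W^{o(1)}$ in the first $d$ coordinates. For each fixed $r$, splitting into $\nu\in\Lambda$ and $\nu\notin\Lambda$ gives
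$$\mathbb E\sum_\nu(1+\nu_1+\dots+\nu_d)^r|h_\nu|^2\le W^{-2+o(1)}. \tag{8}$$
The sum controls the squared Gaussian Sobolev norm of order $r$ in these coordinates.

**Step 3: the good set.** Choose $\epsilon>0$ with $\chi'(1-2\epsilon)>\chi$. Draw $m\sim\mu$ independently of the training, and consider four events.

(a) $|(m_1,\dots,m_d)|\le K$. For a fixed large $K$, this fails with probability at most $\delta/32$.

(b) With $(m_j)_{j>d}$ fixed, $h$ and its first two derivatives in the first $d$ coordinates are bounded by $W^{-1+\epsilon}$ on the centered ball of radius $K+1$. By (8) with $r=d+3$, Sobolev embedding, and Markov's inequality, this fails with probability $o(1)$.

(c) $s_{\min}(D_xG(m))\ge2c_0s$, for a constant $c_0>0$ chosen as follows. We have $D_xG=(D_dG)V$, where $V$ is a uniformly random orthonormal $k$-frame. If $V'$ is the right singular frame of $D_dG$, then
$$s_{\min}(D_xG)\ge s_{\min}(D_dG)\,s_{\min}(V'^{\top}V).$$
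The last factor is almost surely positive, and its law depends only on $d$ and $k$. So $c_0$ can be fixed such that (c) fails with probability at most $\delta/8+\delta/32$.

(d) The conclusion of Lemma B.1 holds at $x$, with $\lambda=W^\epsilon$, for the determinant and all cofactors of $D_x\widetilde G(\cdot,z)$. Their degrees are at most $W^{o(1)}$, so this fails with probability $o(1)$.

For each training outcome, let $S$ be the set of $m$ satisfying (a)–(d), and let $\eta=\mu(S^c)$. Then $\mathbb E\eta\le3\delta/16+o(1)$.

**Step 4: correction.** Since $W^{-1+\epsilon}=o(s)$, events (a)–(c) give $\|B(x)\|\le1/(c_0s)$ on $S$ for small $\sigma$. Each entry of $B$ is a cofactor divided by the determinant. By (d) and the quotient rule, for $|v|\le\ell:=1/(4k\lambda)$,
$$|B_{ij}(x+v)|\le3|B_{ij}(x)|,\qquad|\nabla B_{ij}(x+v)|\le C\lambda|B_{ij}(x)|.$$
Thus (4) holds with $s$ replaced by $s'=s/C'$, for a constant $C'$, and with
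$$\theta=\frac{W^{-1+\epsilon}}{s'\ell}=O\!\left(\frac{W^{-1+2\epsilon}}s\right)=o\big(\sigma^{(1-\beta)/e_Q}\big).$$
Both $\theta$ and $s\theta^{e_Q}/\sigma$ tend to zero. Theorem 4.1 gives $\mathrm{Err}\le3\delta/4+o(1)$. ∎

## Appendix C. Proof of Theorem 3.1(ii)

The proof uses a random polynomial perturbation of a linear map. Training leaves this perturbation undetermined at most posterior samples. We then show that each online query can shrink the data misfit at such points only by a limited amount.

**Lemma C.1.** *Let $j<k$. Let $f:\mathbb R^j\to\mathbb R^k$ and $p:\mathbb R^j\to\mathbb R$ be polynomials of degree at most $n$, and put $Z=\{f(u)/p(u):p(u)\ne0\}$. For $\xi\sim\mathcal N(0,I_k)$, the probability that $\mathrm{dist}(\xi,Z)\le r$ tends to zero as $r\to0$, uniformly in $f$ and $p$.*

*Proof.* For a polynomial $P$ on $\mathbb R^k$ of degree at most $\Delta$, the identity $p^\Delta P(f/p)\equiv0$ imposes at most $(n\Delta+1)^{k-1}$ linear conditions on $\binom{\Delta+k}k$ coefficients. For some $\Delta=\Delta(n,k)$ it therefore has a solution with unit coefficient norm. This $P$ vanishes on $Z$.

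If $|\xi|\le K$ and $\mathrm{dist}(\xi,Z)\le r\le1$, then $|P(\xi)|\le C_Kr$. The normalized polynomials form a compact set, and each has a null zero set. Hence $\sup_P\mathbb P(|P(\xi)|\le C_Kr)\to0$ as $r\to0$. Now let $K\to\infty$. ∎

The classes $\mathcal F_\beta$ increase with $\beta$, and $\chi_Q\to1$ as $\beta\uparrow1$. We may therefore assume $\beta<1$. Write $s=\sigma^\beta$ and $\chi=\chi_Q$.

Fix an integer $n>3$ so large that, with $a_n=a(n+2)+5$,
$$\frac{(n-3)\chi}{a_n}>t,\qquad\frac{5\chi}{a_n}<\frac{1-\beta}{e_Q}.$$
Set $M=\lfloor\sigma^{-\chi/a_n}\rfloor$ and $\theta=M^3\sigma^{(1-\beta)/e_Q}$. Then $M\to\infty$, and for small $\sigma$,
$$N\le M^{n-3},\qquad\theta\le M^{-2},\qquad s\theta\le M^{-a(n+2)-2}. \tag{9}$$
The constants $c,C>0$ below may depend on $n$, but not on $M$ or the sampler.

**Step 1: the hard instances.** Only the first $k+nM$ coordinates will matter, and we project all points onto them. Write $m=(x,z)$, with $x\in\mathbb R^k$ and $z=(z^1,\dots,z^n)\in(\mathbb R^M)^n$. Define
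$$\varphi(z)=M^{-n/2}z^1\otimes\dots\otimes z^n,\qquad\hat m=(1,m),\qquad\Phi(m)=\varphi(z)\otimes\hat m\otimes\hat m .$$
Let $\Xi$ be a matrix with $k$ rows and independent standard Gaussian entries, acting on the space in which $\Phi$ takes its values. Put
$$F(m)=x+\theta\,\Xi\Phi(m),\qquad G=2sF .$$
Let $\Omega_r$ be the convex set on which $|x|$ and all $|z^i|$ are at most $r\sqrt M$. Then $\mu(\Omega_2)\to1$.

View $\Xi$ as a tensor of order $n+3$, each of whose dimensions is at most $CM$. With probability $1-o(1)$, its supremum over products of unit vectors is at most $C\sqrt M$ (cf. [19]). To see this, take $1/(2n+6)$-nets of the unit spheres. The supremum is at most twice the maximum over their product, which has at most $e^{CM}$ elements, and a union bound applies.

On this event, $|\Xi\Phi|\le CM^{3/2}$ and $\|D(\Xi\Phi)\|\le CM$ on $\Omega_3$. By (9),
$$\sup_{\Omega_3}\big(|\theta\,\Xi\Phi|+\|D(\theta\,\Xi\Phi)\|\big)\le CM^{-1/2}. \tag{10}$$

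The polynomial $\Xi\Phi$ has degree at most $n+2$, so each of its Hermite terms has weight at most $CM^{a(n+2)}$. Also $\mathbb E\|\Xi\Phi\|_{L^2_\mu}^2\le CM^2$. Hence (9) gives $\mathbb E\|2s\theta\,\Xi\Phi\|_w^2\le CM^{-2}$.

Let $\mathcal E$ be the event that (10) holds and $\|2s\theta\,\Xi\Phi\|_w\le1$. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, for large $M$, the map $F$ is 2-Lipschitz on $\Omega_3$ and $s_{\min}(D_dG)\ge s_{\min}(D_xG)\ge s$ there. In particular, $G\in\mathcal F_\beta$.

**Step 2: decoupling the data.** Divide the data by $2s$ and put $\sigma'=\sigma/(2s)$. Let $m^*=(x^*,z^*)\sim\mu$ be the true parameter. We compare two experiments:
$$\text{real: }\ y=F(m^*)+\sigma'\zeta,\qquad\text{decoupled: }\ y=x^*+\sigma'\zeta .$$
In both, the sampler queries the same map. Apply Lemma A.2 with $u=\theta\,\Xi\Phi$, $S=\Omega_2$, and $r=1$. By (10), the two laws of $(\Xi,z^*,y,\text{seeds})$ are at total variation distance $o(1)$. In the decoupled experiment these four objects are independent.

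**Step 3: most posterior mass is unresolved by training.** Let $U$ be the span of $\varphi$ and its partial derivatives of order at most two at the training points. Then $\dim U\le N(1+nM)^2\le CM^{n-1}$. With $\Pi$ denoting orthogonal projection, put
$$v(z)=|\Pi_{U^\perp}\varphi(z)|,\qquad Y=\{m\in\Omega_2:v(z)\ge1/2\}.$$

In the decoupled experiment, $z^*$ is independent of $U$. Since $\mathbb E[\varphi\varphi^\top]=M^{-n}I$, we have $\mathbb E|\Pi_U\varphi(z^*)|^2\le C/M$. Also $|\varphi(z^*)|\to1$ in probability. So $v(z^*)\ge1/2$ with probability $1-o(1)$. By Step 2, the same holds in the real experiment.

Define $\tau_0=1$ and $\tau_j=\theta M^{-2}\tau_{j-1}^\kappa$. Then $\tau_{Q+1}=(\theta M^{-2})^{e_Q}\ge M\sigma'$. Let
$$A=\{m\in Y:|F(m)-y|\le\tau_{Q+1}\}.$$
In the real experiment, $\mathbb P(m^*\in A)\to1$. The set $A$ depends only on $\Xi$, $y$, and the training seed. Given these, $m^*$ has law $\mu^y$. Therefore
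$$\mathbb E\,\mu^y(A)\to1. \tag{11}$$

**Step 4: $Q$ queries do not reach $A$.** Work in the decoupled experiment. Let $m^{(1)},\dots,m^{(Q)}$ be the online queries, padded if necessary, and let $m^{(Q+1)}$ be the output. A sampler that asks for more than $Q$ queries is stopped and made to return the origin.

Let $L_j$ be the affine hull of $m^{(1)},\dots,m^{(j)}$. Put $K_j=L_j$ for $j\le Q$, and $K_{Q+1}=\{m^{(Q+1)}\}$. Since $Q\le k$, every $K_j$ has dimension less than $k$.

Let $Y_j$ be the set of points within distance $Q+1-j$ of $Y$. The map $\varphi$ is $CM^{-1/2}$-Lipschitz on $\Omega_3$. For large $M$, it follows that $Y_j\subset\Omega_3$ and $v\ge1/4$ on $Y_j$. Define $\mathcal B_0=\emptyset$ and
$$\mathcal B_j=\{\text{some }m\in K_j\cap Y_j\text{ satisfies }|F(m)-y|\le\tau_j\}.$$
The event $\mathcal B_{Q+1}$ says that the output lies in $A$. We will show that
$$\mathbb P\big(\mathcal E\cap\mathcal B_j\cap\mathcal B_{j-1}^c\big)\to0\qquad(1\le j\le Q+1). \tag{12}$$

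Condition on $y$, the seeds, and all answers received before $m^{(j)}$ is chosen. These answers are equivalent to the vectors $\Xi\,\partial^\alpha\Phi(m')$, for the queried points $m'$ and the returned orders $\alpha$. By induction on the queries, $\Xi$ remains standard Gaussian on the orthogonal complement of these vectors $\partial^\alpha\Phi(m')$.

If $j\ge2$ and $m^{(j)}\in L_{j-1}$, then $\mathcal B_j\subset\mathcal B_{j-1}$ and there is nothing to prove. Otherwise, suppose the event in (12) occurs, and let $m$ be a witness of $\mathcal B_j$.

*The witness is separated from $L_{j-1}$.* Let $j\ge2$. Choose $b$ so that the affine function $\langle b,\hat m\rangle$ has unit gradient and equals the signed distance to $L_{j-1}$ on $L_j$.

Suppose the witness had $|\langle b,\hat m\rangle|\le\tau_{j-1}/4$. Its projection $m'$ onto $L_{j-1}$ would then lie in $Y_{j-1}$ and satisfy
$$|F(m')-y|\le\tau_j+\tau_{j-1}/2\le\tau_{j-1}.$$
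This contradicts $\mathcal B_{j-1}^c$. Since $|b|\le1+|\langle b,\hat m\rangle|+|m|$ and $|m|\le C\sqrt M$, the unit vector $\bar b=b/|b|$ satisfies
$$|\langle\bar b,\hat m\rangle|\ge c\,\tau_{j-1}M^{-1/2}. \tag{13}$$

*An unobserved coefficient affects the witness.* Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $\mathrm{span}\{\Pi_{U^\perp}\varphi(z):(x,z)\in K_j\}$. On $K_j$, the map $\varphi$ is a polynomial of degree at most $n$ in fewer than $k$ variables, so $r\le C$. Moreover, $v(z)^2=\sum_i\langle\psi_i,\varphi(z)\rangle^2$ on $K_j$. The witness therefore has $|\langle\psi_i,\varphi(z)\rangle|\ge c$ for some $i$.

Let $\mathbf e=(1,0,\dots,0)$, so that $\langle\mathbf e,\hat m\rangle=1$. Define the unit vectors and polynomials
$$\mathbf w_i=\begin{cases}\psi_i\otimes\mathbf e\otimes\mathbf e,&j=1,\\ \psi_i\otimes\bar b\otimes\mathbf e,&j\ge2,\ \kappa=1,\\ \psi_i\otimes\bar b\otimes\bar b,&j\ge2,\ \kappa=2,\end{cases}\qquad p_i=\langle\mathbf w_i,\Phi\rangle .$$
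They are determined by the conditioning and do not depend on the witness. By (13), some $i$ satisfies
$$|p_i(m)|\ge c\,\tau_{j-1}^\kappa/M. \tag{14}$$

Because $\psi_i\perp U$, the polynomial $p_i$ and its derivatives of order at most two vanish at the training points. For $j\ge2$, its derivatives of order less than $\kappa$ also vanish on $L_{j-1}$. So $\mathbf w_i$ is orthogonal to every observed vector $\partial^\alpha\Phi(m')$. Conditionally, $\xi=\Xi\mathbf w_i$ is therefore standard Gaussian in $\mathbb R^k$ and independent of $\Xi'=\Xi-\xi\mathbf w_i^\top$.

*This coefficient must lie near a lower-dimensional set.* Fix $i$ and condition also on $\Xi'$. Then $F=F'+\theta p_i\xi$, where $F'=x+\theta\,\Xi'\Phi$ is fixed. A witness satisfying (14) gives
$$\left|\xi-\frac{y-F'(m)}{\theta p_i(m)}\right|\le\frac{\tau_j}{\theta|p_i(m)|}\le\frac CM .$$
Thus $\xi$ lies within $C/M$ of the image of $K_j$ under a rational map whose numerator and denominator have degree at most $n+2$. Since $\dim K_j<k$, Lemma C.1 shows that this has probability $o(1)$, uniformly in the conditioning. Summing over $i\le C$ proves (12). Summing (12) over $j$ gives $\mathbb P(\mathcal B_{Q+1})\to0$.

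**Step 5: conclusion.** By Step 2, $\mathbb P(\mathcal B_{Q+1})\to0$ in the real experiment as well. The stopped sampler agrees with the original one unless the latter asks for more than $Q$ queries. Since $G\in\mathcal F_\beta$ on $\mathcal E$, (11) yields
$$\mathrm{Err}\ge\mathbb E\big[\mathbf 1_{\mathcal E}\big(\mu^y(A)-\rho^y(A)\big)\big]\ge1-\mathbb P(\mathcal E,\ \text{more than }Q\text{ online queries})-o(1).$$
The last probability is zero under a hard budget of $Q$ queries. Under a mean budget $q$, Markov's inequality bounds it by $q/(Q+1)$. ∎
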